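# Forecasting the error of the thresholded independence rule under unknown correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two groups of normal data with $p=n^{a+o(1)}$ variables, $a>1$. The total signal is bounded, and the unknown correlation matrix has eigenvalues bounded away from zero and infinity. From a pilot with $n$ observations per group we wish to forecast the error of the thresholded independence rule, with a Bonferroni-type threshold, when it is trained on $N$ observations per group, where $n\ll N\ll p$. For $a\notin\{3/2,2\}$ we determine exactly when a uniformly consistent forecast exists.

For $a<3/2$ it exists if and only if $N=o(n\log n)$. If accuracy is required only on average over the sizes from $N$ to $2N$, the condition becomes $N=o(n\log^2n)$. For $3/2<a<2$ the same horizons apply, but it is also necessary and sufficient to have a reference sample of controls whose size, divided by $N$, tends to infinity. For $a>2$ no consistent forecast exists.

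## 1 Introduction

Classifiers based on gene expression are often developed in two stages. A pilot sample is collected first and is used to decide whether a larger study is worth its cost. With thousands of variables the pilot itself may support no useful classifier. The question is then what it can say about the classifier that the larger study would produce.

The standard method in this setting selects variables by their $t$-statistics and ignores the correlations. Bickel and Levina (2004) bounded the error of the independence rule, and Fan and Fan (2008) added the selection step. Bak, Fenger-Grøn and Jensen (2012) bounded the error of the thresholded rule in terms of the largest eigenvalue of the correlation matrix and the squared effects that are well above the threshold. They also tabulated the effect sizes that can be picked up at a given sample size. To use such results for planning, one must know effects that are individually invisible in the pilot, and one must know how the corresponding variables are correlated.

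In practice one postulates the effects (Dobbin and Simon, 2007), extrapolates a fitted model (Mukherjee et al., 2003; Safo et al., 2015), or estimates the distribution of the effects (Chatterjee et al., 2013; O'Connor, 2021). Two theoretical papers are closest to ours. Brennan et al. (2020) obtain from a pilot a lower confidence bound for the fraction of effects above a given level, assuming independent test statistics. Kong and Valiant (2018) estimate the error of the best linear predictor, which corresponds to a future study of infinite size. In regression with an unknown well-conditioned covariance they show that this requires $n=p^{1-o(1)}$. Neither paper treats the error of a selection rule at a finite future size.

In this paper we give necessary and sufficient conditions for forecasting that error. We assume normal data, bounded total signal, a well-conditioned correlation matrix and $p$ polynomial in $n$. Two separate obstacles appear. The unknown effects limit how far ahead one can see. The unknown correlation limits the dimension: the boundary is $p=n^2$ for independent variables and $p=n^{3/2}$ otherwise. Between these boundaries, additional controls restore the forecast exactly when they outnumber the planned study by a diverging factor. Our forecast uses a residual from the pilot as the noise of a virtual future study, and then estimates the error of the classifier trained in that study.

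Several tools are borrowed. Fourier deconvolution of normal means is used as in Jin (2008) and Carpentier and Verzelen (2019). Matching of priors follows Lepski et al. (1999) and Cai and Low (2011), and sparse spiked alternatives follow Berthet and Rigollet (2013). The exponent $3/2$ already occurs in a variance bound of Kong and Valiant (2018). A horizon of order $n\log n$ is known for the different problem of unseen species (Orlitsky et al., 2016).

Section 2 gives the setup and the results, and Section 3 the proofs. The basic inequalities are collected in an appendix.

## 2 Notation and main results

An observation from group $i=0,1$ has distribution $N_p(\mu_i,\Sigma)$, and $\theta=(\mu_0,\mu_1,\Sigma)$. The variances are $\sigma_k^2$, the correlation matrix is $\Sigma_0$, and the scaled effects are $\delta_k=(\mu_{1k}-\mu_{0k})/\sigma_k$. For constants $0<c_1<1<c_2$ and $r>0$ let

$$\Theta=\{\theta:\ c_1\le\lambda_{\min}(\Sigma_0),\ \lambda_{\max}(\Sigma_0)\le c_2,\ |\delta|\le r\}.\tag{2.1}$$

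No sparsity is assumed, and effects may lie arbitrarily close to the threshold.

The *planned study* has $N$ observations per group, and we put $M=N/2$. It yields group averages $\bar x_{ik}$, differences $d_k=\bar x_{1k}-\bar x_{0k}$ and pooled variances $s_k^2$. With $I_k=1(\sqrt M|d_k|/s_k>T)$, the thresholded independence rule is

$$\xi_N(x)=1\Big(\sum_k I_k\frac{d_k}{s_k^2}\big(x_k-\tfrac12(\bar x_{0k}+\bar x_{1k})\big)>0\Big).$$

Let $W(\xi_N,\theta)$ be its error given the training data, averaged over the two groups. Put $W_N=E_\theta W(\xi_N,\theta)$.

The available data consist of a *pilot* with $n$ observations per group and a *reference sample* of $\ell\ge0$ further observations from group 0. All quantities may depend on $n$. As $n\to\infty$ we assume

$$\frac{\log p}{\log n}\to a>1,\qquad \frac{T^2}{\log n}\to b>2(a-1),\qquad \frac Nn\to\infty,\qquad \frac Np\to0.\tag{2.2}$$

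The condition on $b$ makes the expected number of false positives polynomially smaller than $n$. The Bonferroni-type threshold in the table of Bak et al. (2012) has $b=2a$.

We measure the accuracy of a forecast at a single size and along a stretch of the learning curve:

$$\mathcal R=\inf\sup_{\theta\in\Theta}E_\theta|\hat W_N-W_N|,\qquad 
\bar{\mathcal R}=\inf\sup_{\theta\in\Theta}\frac1N\sum_{u=N}^{2N-1}E_\theta|\hat W_u-W_u|.$$

The infima are over all functions of the available data. The threshold $T$ is the same for all $u$.

**Theorem 1.** *Assume (2.2) and $a\notin\{3/2,2\}$, and consider the condition*

$$a<\tfrac32,\qquad\text{or}\qquad \tfrac32<a<2\ \text{ and }\ \ell/N\to\infty.\tag{A}$$

*(i) $\mathcal R\to0$ if and only if (A) holds and $N=o(n\log n)$.*

*(ii) $\bar{\mathcal R}\to0$ if and only if (A) holds and $N=o(n\log^2n)$.*

*If $\Theta$ is restricted to $\Sigma_0=I$, both statements hold with (A) replaced by $a<2$.*

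Beyond the second horizon the failure is complete, and it concerns every classifier. Call two sequences of priors $\Pi_0,\Pi_1$ *indistinguishable* if both give $\Theta$ probability tending to one, and the total variation distance between the two marginal distributions of the available data tends to zero. Write $\overline\Phi=1-\Phi$.

**Theorem 2.** *Assume (2.2) and $N/(n\log^2n)\to\infty$. Let $\ell$ be arbitrary and $0<r_0<r$. There are indistinguishable priors with $\Sigma=I$ and $|\delta|\to r_0$ in probability, such that:*

- *under $\Pi_1$, $W_N$ tends in probability to the Bayes risk $\overline\Phi(r_0/2)$;*
- *under $\Pi_0$, every classifier trained on $N$ observations per group has average error tending to $1/2$.*

For $3/2<a<2$, the forecast that uses the smallest reference sample involves a search over subsets of variables. The next result indicates what it costs to avoid the search.

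**Theorem 3.** *Assume (2.2) and $a<2$, and fix $\epsilon>0$.*

*(i) If $n+\ell\ge n^{2a-2+\epsilon}$, both horizons of Theorem 1 are attained by a forecast that needs only one-dimensional Fourier integrals and matrix products.*

*(ii) Let $a>3/2$, $N\le n\log^2n$ and $\ell\le n^{2a-2-\epsilon}$. There are two priors, giving $\Theta$ probability tending to one, under which $W_N$ has different constant limits and the following holds. Let $f$ be a polynomial of degree at most $n^{2-a}$ in the available observations, whose coefficients may depend arbitrarily on the pilot average of group 1. If $f$ has finite variance under both priors, then $|E_1f-E_0f|\le o(1)(\operatorname{Var}_0f)^{1/2}$, uniformly in $f$.*

*Remark 1.* Lemma 4 below shows that $W(\xi_N,\theta)-W_N\to0$ in probability. The forecasts therefore also predict the error of the classifier that will actually be obtained.

*Remark 2.* The forecast does not extend a visible trend. Take $\Sigma=I$, let about $r^2M/(8T^2)$ variables have $\sqrt M\delta_k=2T$, and let the others have no effect. By Lemma 4, $W_n\to1/2$ while $W_N\to\overline\Phi(r/\sqrt8)$.

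*Remark 3.* For independent variables, $W_u$ is nonincreasing in $u$ up to $o(1)$. If $a<2$ and $N=o(n\log^2n)$, one can therefore consistently decide between $W_N\le e$ and $W_{\lceil(1+\epsilon)N\rceil}\ge e+\epsilon$, by averaging $\hat W_u$ between these two sizes. Thus the second horizon is the relevant one for choosing a sample size.

## 3 Proofs

The letter $C$ denotes constants that may change from line to line. We write $x\lesssim y$ for $x\le y(\log n)^C$, and put $\epsilon_n=n^{-1/2}\log n$. We fix an even Schwartz function $K$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and put $K_B(x)=BK(Bx)$.

### 3.1 The planned study

The rule and our forecasts are invariant under rescaling of the variables, so in Sections 3.1 and 3.2 we take $\sigma_k=1$. Put $\nu=\sqrt M\delta$. For $G\sim N_p(0,\Sigma)$ define

$$w^0_k=\delta_k1(|\nu_k+G_k|>T),\qquad S=|w^0|^2=\delta^{\rm T}w^0,\qquad V=w^{0\rm T}\Sigma w^0 .$$

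Note that $c_1S\le V\le c_2S$ and $S\le r^2$.

For $x>0$ let $\Psi(x,y)=\overline\Phi(x/(2\sqrt{y^*}))$, where $y^*$ is the point of $[c_1x,c_2x]$ nearest to $y$. For $x\le0$ let $\Psi(x,y)=1/2$. The function $\Psi$ is bounded and continuous on $\mathbb R^2$.

**Lemma 4.** *Assume the first two conditions of (2.2) and let $G=\sqrt M(d-\delta)$. Uniformly in $\theta\in\Theta$ and $N\ge n$, the variables $W(\xi_N,\theta)-\Psi(S,V)$, $S-ES$ and $V-EV$ tend to zero in probability. Consequently*

$$W_N=\Psi(ES,EV)+o(1)=\Psi(S,V)+o_P(1).$$

*Proof.* By Lemma 5(i), the event $\mathcal A=\{\max_k|s_k^2-1|\le\epsilon_n\}$ has probability tending to one. On $\mathcal A$, the indicator $I_k$ differs from $1(|\nu_k+G_k|>T)$ only if $\big||\nu_k+G_k|-T\big|\le\epsilon_nT$. Writing $\circ$ for the coordinatewise product, we obtain

$$E\big[|\delta\circ I-w^0|^2;\mathcal A\big]\le2r^2\epsilon_nT\to0.\tag{3.1}$$

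Choose $0<\epsilon<1/2$ with $(1-2\epsilon)^2b>2(a-1)$. At most $Mr^2/(\epsilon T)^2$ variables have $|\nu_k|>\epsilon T$. For large $n$, any other variable is selected on $\mathcal A$ only if $|G_k|>(1-2\epsilon)T$. Hence

$$E\big[|(d-\delta)\circ I|^2;\mathcal A\big]\le\frac{r^2}{\epsilon^2T^2}+\frac{CpT}{M}e^{-(1-2\epsilon)^2T^2/2}\to0 .$$

The weight vector $w=(I_kd_k/s_k^2)_k$ therefore satisfies $|w-w^0|\to0$ in probability.

The error of the estimated midpoint is $N_p(0,\Sigma/(2N))$ and independent of $w$. So, for $w\neq0$,

$$W(\xi_N,\theta)=\tfrac12\big(\overline\Phi(A+U)+\overline\Phi(A-U)\big),\qquad A=\frac{w^{\rm T}\delta}{2\sqrt{w^{\rm T}\Sigma w}},\qquad U\sim N\big(0,\tfrac1{2N}\big).$$

For $w=0$ the error is $1/2$. Fix $\epsilon'>0$. When $|w^0|\ge\epsilon'$, continuity gives $A-S/(2\sqrt V)\to0$ in probability. When $|w^0|<\epsilon'$, we have $|A|\le|\delta\circ I|/(2\sqrt{c_1})$, so by (3.1) both the error and $\Psi(S,V)$ are within $C\epsilon'+o_P(1)$ of $1/2$. This proves the first claim.

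For the other two claims, replace $1(|x|>T)$ in the definition of $w^0$ by the continuous function that interpolates linearly on $T-\epsilon'\le|x|\le T$. The resulting vector $w'$ satisfies $E|w'-w^0|^2\le r^2\epsilon'$. Its Jacobian with respect to $G$ is diagonal, with entries bounded by

$$\frac{|\delta_k|}{\epsilon'}1(|\nu_k+G_k|\le T)\le\frac{T+|G_k|}{\epsilon'\sqrt M}.$$

Since $E\max_kG_k^2\le C\log p$, Lemma 5(ii) gives $\operatorname{Var}(w'^{\rm T}Hw')\le C\log n/(\epsilon'^2n)$ for $H=I$ and for $H=\Sigma$. Let $n\to\infty$ and then $\epsilon'\to0$. ∎

### 3.2 The forecast

We prove the sufficiency in Theorem 1, together with Theorem 3(i). Let $a<2$. The estimates below are uniform in $\theta\in\Theta$ and in planned sizes $n\le N\le2n\log^2n$.

**Splitting the data.** Take two disjoint parts of the pilot, each with $n'=\lfloor n/2\rfloor$ observations per group, and put $m=n'/2$. The two parts give independent mean differences $d^{(1)},d^{(2)}\sim N_p(\delta,\Sigma/m)$.

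Orthonormal contrasts within the four subsamples, and within the reference sample, give independent $N_p(0,\Sigma)$ vectors that are also independent of $d^{(1)},d^{(2)}$. Use $n'$ of them for variance estimates $\hat\sigma_k^2$, and call one further vector $G$. Call the rest $Y_1,\dots,Y_L$. For large $n$ we have $L\ge n+\ell$.

Divide variable $k$ by $\hat\sigma_k$ in all these vectors. We condition on a value of $\hat\sigma$ with $\max_k|\hat\sigma_k^2-1|\le\epsilon_n$, an event of probability tending to one. From now on $\delta,\Sigma,\nu,G,w^0$ refer to the rescaled variables, so that

$$|\Sigma_{kk}-1|\le2\epsilon_n,\qquad\|\Sigma\|\le2c_2,\qquad|\delta|\le2r.$$

By the argument for (3.1), the rescaling changes $S$ and $V$ by $o_P(1)$. By Lemma 4 it is therefore enough to estimate the random quantities $S$ and $V$ determined by this $G$.

**Estimating the weights.** Choose $\beta>0$ with $8\beta<2-a$, and put

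$$B^2=\beta\frac mM\log n,\qquad\kappa=1_{[-T,T]}*K_B,\qquad w^B_k=\delta_k\big(1-\kappa(\nu_k+G_k)\big).$$

In our range, $B\lesssim1$ and $1/B\lesssim1$. Since $K$ is a Schwartz function with integral one,

$$|\kappa(x)-1(|x|\le T)|\le C\big(1+B\big||x|-T\big|\big)^{-1}.\tag{3.2}$$

In particular $|w^B|\le C$.

For real $g$ write

$$F_g(x)=x\,\kappa(\sqrt Mx+g)=\int e^{i\omega x}\hat F_g(\omega)\,d\omega .$$

The function $\hat F_g$ is supported on $|\omega|\le2B\sqrt M$, and on this set $e^{\omega^2/(2m)}\le n^{2\beta}$. Define

$$\tilde F_g(x)=\int e^{i\omega x+\omega^2/(2m)}\hat F_g(\omega)\,d\omega,\qquad
\hat w^{(j)}_k=d^{(j)}_k-\tilde F_{G_k}(d^{(j)}_k),\quad j=1,2.$$

We also condition on a value of $G$ with $\max_k|G_k|\le\log n$, which again has probability tending to one. For $|g|\le\log n$ we have

$$\int|\hat F_g|\le\frac{CB}{\sqrt M}\int|y\,\kappa(y+g)|\,dy\le\frac{CBT}{\sqrt M}\Big(T+\frac1B+|g|\Big)\lesssim M^{-1/2}.\tag{3.3}$$

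This has two consequences. First, $|\tilde F_g'|\lesssim n^{2\beta}$, so Lemma 5(ii) gives

$$\operatorname{Cov}(\hat w^{(j)})\preceq\tau I\qquad\text{with}\qquad\tau\lesssim n^{4\beta-1}.$$

Second,

$$E\tilde F_g(d_k^{(j)})=\int e^{i\omega\delta_k+(1-\Sigma_{kk})\omega^2/(2m)}\hat F_g(\omega)\,d\omega .$$

By (3.3), this differs from $F_g(\delta_k)$ by at most $C\epsilon_n\log n\int|\hat F_g|\lesssim1/n$. Thus $\bar w=E\hat w^{(j)}$ satisfies $|\bar w-w^B|^2\lesssim p/n^2$, and hence $|\bar w-w^B|\to0$.

The vectors $\hat w^{(1)}$ and $\hat w^{(2)}$ are conditionally independent. For any fixed symmetric matrix $H$ with $\|H\|\le2c_2$, the variable $\hat w^{(1)\rm T}H\hat w^{(2)}$ has mean $\bar w^{\rm T}H\bar w$ and variance at most $\|H\|^2(2\tau|\bar w|^2+p\tau^2)$. The variance tends to zero because $8\beta<2-a$. Uniformly in $H$, therefore,

$$\big|\hat w^{(1)\rm T}H\hat w^{(2)}-w^{0\rm T}Hw^0\big|\le C|w^B-w^0|+o_P(1).\tag{3.4}$$

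We estimate $S$ by $\hat S=\hat w^{(1)\rm T}\hat w^{(2)}$, which is the case $H=I$.

**Estimating $V$.** Put $\hat\Sigma=L^{-1}\sum_iY_iY_i^{\rm T}$. There are three cases.

*Independent variables.* Take $\hat V=\hat S$.

*The case $n+\ell\ge n^{2a-2+\epsilon}$.* This includes $a<3/2$ with $\ell=0$. Choose $\beta$ so that also $8\beta<\epsilon$, and take $\hat V=\hat w^{(1)\rm T}\hat\Sigma\hat w^{(2)}$. Given the two weight vectors, $\hat V$ has mean $\hat w^{(1)\rm T}\Sigma\hat w^{(2)}$ and variance at most $C|\hat w^{(1)}|^2|\hat w^{(2)}|^2/L$. The expectation of this bound is at most

$$C(1+p\tau)^2/L\le n^{8\beta-\epsilon+o(1)}\to0 .$$

Now apply (3.4) with $H=\Sigma$.

*The case $\ell/N\to\infty$.* Let $J_0=\lceil16r^2M/T^2\rceil$, and let $\|H\|_*$ be the largest operator norm of a principal submatrix of $H$ of order at most $J_0$. Let $\tilde\Sigma$ minimize $\|H-\hat\Sigma\|_*$ over $0\preceq H\preceq2c_2I$, choosing the minimizer of least Frobenius norm. Take $\hat V=\hat w^{(1)\rm T}\tilde\Sigma\hat w^{(2)}$.

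The matrix $\Sigma$ is feasible, and $J_0\log p\le CN=o(L)$. Lemma 5(iii) therefore gives

$$\|\tilde\Sigma-\Sigma\|_*\le2\|\hat\Sigma-\Sigma\|_*=o_P(1).$$

Since $\tilde\Sigma$ is independent of $(d^{(1)},d^{(2)},G)$, we may apply (3.4) with $H=\tilde\Sigma$. The set $\{k:|\nu_k|>T/2\}$ has at most $J_0$ elements. Averaged over $G$, the part of $w^0$ outside this set has squared norm at most $4r^2\max_kP(|G_k|>T/2)\to0$. Hence $w^{0\rm T}\tilde\Sigma w^0=V+o_P(1)$.

**Conclusion.** In all three cases

$$|\hat S-S|+|\hat V-V|\le C|w^B-w^0|+o_P(1).$$

The forecast is $\hat W_N=\Psi(\hat S,\hat V)$. The function $\Psi$ is bounded and continuous, and $(S,V)$ stays in a compact set. So for every $\epsilon'>0$, conditionally on $\hat\sigma$ only,

$$E|\hat W_N-W_N|\le\epsilon'+C_{\epsilon'}\sum_k\delta_k^2\,E\big(1+B\big||\nu_k+G_k|-T\big|\big)^{-2}+o(1),\tag{3.5}$$

where we used (3.2) and Markov's inequality.

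The density of $G_k$ is bounded, so the sum in (3.5) is at most $C/B$. If $N=o(n\log n)$, then $B\to\infty$, and hence $\mathcal R\to0$.

To treat $\bar{\mathcal R}$, apply (3.5) at each size $u\in[N,2N)$. The bandwidth at size $u$ is at least the bandwidth at size $2N$, which we now call $B$. Fix $k$, assume by symmetry that $\delta_k\ge0$, and put $x_u=\sqrt{u/2}\,\delta_k$. Let $|g|\le T/4$.

If $x_N<T/4$, then $\big||x_u+g|-T\big|\ge T/3$ for all $u$. Otherwise $x_u+g\ge0$, and $x_u$ increases in steps of at least $T/(12N)$. In both cases

$$\frac1N\sum_{u=N}^{2N-1}\big(1+B\big||x_u+g|-T\big|\big)^{-2}\le\frac C{BT}+\frac CN.$$

Moreover $\max_kP(|G_k|>T/4)\to0$. The product $BT$ is of order $\sqrt{n/N}\log n$, so $\bar{\mathcal R}\to0$ when $N=o(n\log^2n)$. ∎

### 3.3 Lower bounds with independent variables

All priors below have $\mu_0=0$. We use Le Cam's two-prior argument, which follows from the triangle inequality. Let $\Pi_0,\Pi_1$ be indistinguishable.

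- If $W_N\to w_j$ in $\Pi_j$-probability, then $\liminf\mathcal R\ge\frac12|w_0-w_1|$.
- If $W_u-w_j(u/N)\to0$ in $\Pi_j$-probability, uniformly in $N\le u\le2N$, with $w_j$ continuous, then $\liminf\bar{\mathcal R}\ge\frac12\int_1^2|w_0-w_1|$.

In this subsection $\Sigma=I$. The pilot average of group 1 is then sufficient, whatever the value of $\ell$. After multiplication by $\sqrt M$, its coordinates are independent $N(\nu_k,R)$ with $R=M/n$. By Lemma 4,

$$W_{u}=\overline\Phi\big(\tfrac12\sqrt{S_u}\big)+o(1),\qquad S_u=\sum_k\delta_k^2\,\pi\big(\sqrt{u/N}\,\nu_k\big),$$

where $\pi(x)=\Phi(x-T)+\Phi(-x-T)$.

**(a) If $N\ge cn\log n$ with $c>0$, then $\liminf\mathcal R>0$.** Choose a constant $\Omega$ with $\Omega^2R\ge8\log p$. Let $\psi\ge0$ be smooth, nonzero and supported in $(\Omega,\Omega+1)$. Put

$$h(x)=\int\psi(\omega)\sin(\omega x)\,d\omega,$$

with $\psi$ scaled so that $\int|h|=2$. The function $h$ is Schwartz, and its Fourier transform vanishes on $[-\Omega,\Omega]$. So $Q_1=h^+$ and $Q_0=h^-$ are probability densities whose characteristic functions agree on that interval. Integration by parts gives

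$$\int h\Phi=\int\psi(\omega)\,\omega^{-1}e^{-\omega^2/2}d\omega>0 .$$

Under $\Pi_j$, let $\nu_k=T+X_k$ for $k\le\lfloor r^2M/(2T^2)\rfloor$, where the $X_k$ are independent with density $Q_j$. Let the other effects be zero. By Lemma 5(iv), the total variation distance between the data distributions is at most $p\cdot CR^{1/4}p^{-2}\to0$. The law of large numbers gives $|\delta|^2\to r^2/2$ and $S_N\to\frac12r^2\int\Phi\,Q_j$. The two limits of $S_N$ are different.

**(b) If $N\ge cn\log^2n$ with $c>0$, then $\liminf\bar{\mathcal R}>0$.** Choose a constant $\Omega$ with $\Omega^2R/T^2\ge8\log p$. Define $h,Q_0,Q_1$ as in (a), with the cosine in place of the sine.

Under $\Pi_j$, let $\nu_k=TX_k$ for $k\le\lfloor c_3M/T^2\rfloor$, where $c_3>0$ satisfies $c_3\int x^2|h|<r^2$. Let the other effects be zero. On the scale of $X_k$ the noise variance is $R/T^2$, so Lemma 5(iv) again shows that the priors are indistinguishable. For $u/N\to t\in[1,2]$,

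$$S_u\to c_3\int_{|x|>t^{-1/2}}x^2Q_j(x)\,dx$$

in probability. The convergence is uniform, because $S_u$ is monotone in $u$ and the limit is continuous in $t$. If the two limits agreed for all $t$, the even function $h$ would vanish on $[2^{-1/2},1]$. This is impossible, since $h$ is analytic and nonzero.

For the remaining arguments fix $0<r_0<r$ and put

$$J=\frac{r_0^2M}{4T^2},\qquad q=\frac Jp .$$

Let $P_1$ be the distribution with mass $1-q$ at $0$ and mass $q/2$ at each of $\pm2T$.

**(c) If $a>2$, then $\liminf\mathcal R>0$ and $\liminf\bar{\mathcal R}>0$.** Under $\Pi_0$ let $\delta=0$, so that $W_u\to1/2$. Under $\Pi_1$ let the $\nu_k$ be independent with distribution $P_1$, so that $W_u\to\overline\Phi(r_0/2)$ uniformly in $N\le u\le2N$.

Put $\rho^2=4T^2/R$. Then $\rho^2=o(\log n)$ and $q\rho^2=r_0^2n/p$. By Lemma 5(vi), the second moment of the likelihood ratio is

$$\big(1+q^2(\cosh\rho^2-1)\big)^p\le\exp\big(r_0^4n^2e^{\rho^2}/p\big)\to1 .$$

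The priors are therefore indistinguishable.

**Proof of Theorem 2.** Let $P_0$ be uniform on $\{\pm\nu_0\}$, where $\nu_0^2=r_0^2M/p\to0$. The moments of $P_0$ and $P_1$ agree up to order three, and both fourth moments are at most $4T^2\nu_0^2$.

Put $\Omega^2=8\log p/R$. The assumption on $N$ gives $\Omega T\to0$. Let $g=(P_1-P_0)*K_\Omega$. Expanding $K_\Omega(x-y)$ in $y$ to order three, for $|y|\le2T$, gives

$$|g(x)|\le C\nu_0^2T^2\Omega^5(1+\Omega|x|)^{-4}.$$

Hence

$$\int|g|\to0,\qquad\frac pM\int x^2|g|\le C(\Omega T)^2\to0.\tag{3.6}$$

Since $\int g=0$, the measures

$$Q_1=\frac{P_1+g^-}{1+\int g^+},\qquad Q_0=\frac{P_0+g^+}{1+\int g^+}$$

are probability distributions. Their difference is proportional to $P_1-P_0-g$, whose Fourier transform vanishes on $[-\Omega,\Omega]$. Under $\Pi_j$ let $\nu_1,\dots,\nu_p$ be independent with distribution $Q_j$. Lemma 5(iv) shows that the total variation distance between the data distributions tends to zero.

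By (3.6), the variables drawn from $g^\pm$ contribute $o_P(1)$ to $|\delta|^2$. It follows that $|\delta|\to r_0$ under both priors, and that $S_N\to r_0^2$ under $\Pi_1$.

It remains to bound the error of an arbitrary classifier under $\Pi_0$. The vector $Z=\sqrt N\bar x_1$ is sufficient for the training data. We compare the joint distributions of $Z$ and a new observation from group 1 and from group 0. Both are products over $k$, so their Kullback–Leibler divergence is a sum of $p$ terms.

By convexity we may treat the two components of $Q_0$ separately. The component $g^+$ contributes at most $p\int x^2g^+/(2M)\to0$ in total. Under $P_0$ we have $\delta_k=\pm e_0$ with $e_0^2=r_0^2/p$. Let $\delta_k$ and $\delta_k'$ be independent draws from the posterior given $Z_k$. Bounding the divergence by the $\chi^2$-divergence and using Lemma 5(vi), each variable contributes at most

$$Ee^{\delta_k\delta_k'}-1\le e_0^4+e_0^2E\tanh^2(\sqrt Ne_0Z_k)\le e_0^4+Ne_0^4(1+Ne_0^2).$$

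The sum over $k$ is $O(N/p)\to0$. By Pinsker's inequality, the average error of every classifier tends to $1/2$. ∎

### 3.4 Lower bounds with unknown correlation

Let $3/2<a<2$ and $N\le n\log^2n$, so that $J=n^{1+o(1)}$. Let $\eta_1,\dots,\eta_p$ be independent Bernoulli($q$) variables and put $v=\eta/\sqrt J$. Let $\zeta\sim N(0,1)$ be independent of $\eta$. For a constant $0<\gamma<\min(1/4,c_2-1)$ define

$$\Pi_1:\ \ \mu_1=r_0v,\quad\Sigma=I+\gamma vv^{\rm T};\qquad\qquad
\Pi_0:\ \ \mu_1=\big(r_0+\sqrt{\gamma/n}\,\zeta\big)v,\quad\Sigma=I .$$

We have $|v|\to1$ in probability, and all variances tend to one uniformly. So both priors give $\Theta$ probability tending to one. The nonzero $\nu_k$ equal $2T(1+o_P(1))$. By Lemma 4, uniformly in $N\le u\le2N$,

$$W_u\to\overline\Phi\Big(\frac{r_0}{2\sqrt{1+\gamma}}\Big)\ \text{ under }\Pi_1,\qquad W_u\to\overline\Phi\Big(\frac{r_0}2\Big)\ \text{ under }\Pi_0 .$$

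An orthogonal transformation turns the data into $z=\sqrt n\,\bar x_1$ and an $L\times p$ matrix $Y$, where now $L=2n-1+\ell$. Given $\theta$, the rows of $Y$ are independent $N_p(0,\Sigma)$ and independent of $z$. Under *both* priors we can write

$$z=(r_0\sqrt n+\sqrt\gamma\,\zeta)\,v+\text{standard normal noise}.$$

Under $\Pi_1$, the variable $\zeta$ represents the extra noise in the direction $v$. Thus $(\zeta,v,z)$ has the same distribution under the two priors.

Reveal $\zeta$ and condition on $(\zeta,z)$. Under $\Pi_0$, the matrix $Y$ is standard normal. Under $\Pi_1$, it is a standard normal matrix plus $X=\sqrt\gamma\,Uv^{\rm T}$, where $U\sim N_L(0,I)$ and $v$ is drawn from its posterior. For two conditionally independent copies,

$$\langle X,X'\rangle=\gamma\,\langle U,U'\rangle\,O/J,\qquad O=\sum_k\eta_k\eta_k' .$$

The posterior is a product measure. Given $\zeta$ alone, $O$ is therefore binomial with parameters $p$ and

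$$q_2=\int\frac{q^2\phi(x-\rho)^2}{(1-q)\phi(x)+q\phi(x-\rho)}\,dx\le2q^2e^{\rho^2},\qquad\rho=\frac{r_0\sqrt n+\sqrt\gamma\,\zeta}{\sqrt J}.$$

For $|\zeta|\le\sqrt n$ we have $\rho^2\le Cn/J=o(\log n)$. Uniformly over these $\zeta$,

$$E(O\mid\zeta)\le n^{2-a+o(1)}.\tag{3.7}$$

**(d) If $\ell\le C_0N$, then $\liminf\mathcal R>0$ and $\liminf\bar{\mathcal R}>0$.** Write $a=3/2+3\epsilon$. We have $L/J\le C\log n$ with $C$ not depending on $\gamma$. Choose $\gamma$ so small that $2\gamma^2L/J\le\epsilon\log n$.

Fix $|\zeta|\le\sqrt n$. Let $\Lambda$ be the likelihood ratio of $(z,Y)$, with the numerator restricted to the event $\sum_k\eta_k\le2J$. This event has probability tending to one, so $E_0\Lambda\to1$. By Lemma 5(vi),

$$E_0\Lambda^2\le E\big[(1-\gamma^2O^2/J^2)^{-L/2};\,O\le2J\big]\le E\big[e^{\gamma^2LO^2/J^2};\,O\le2J\big].$$

On $O\le n^{1/2-\epsilon}$ the exponent is at most $n^{-2\epsilon+o(1)}$. For $n^{1/2-\epsilon}<j\le2J$, the integrand at $O=j$ is at most $n^{\epsilon j}$. For these $j$, Lemma 5(v) and (3.7) give $P(O=j)\le n^{-(2\epsilon-o(1))j}$. Summing over $j$ gives $E_0\Lambda^2\le1+o(1)$.

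Hence $E_0|\Lambda-1|\to0$ uniformly in $|\zeta|\le\sqrt n$, and the priors are indistinguishable.

**Proof of the necessity in Theorem 1.** If the condition on $N$ fails, then (a) or (b) applies along a subsequence. If it holds and (A) fails, then either (c) applies, or (d) applies along a subsequence. Parts (a), (b) and (c) use $\Sigma=I$, so they also prove the necessity for independent variables. ∎

**Proof of Theorem 3(ii).** Use the priors above and put $D=\lfloor n^{2-a}\rfloor$. We may assume $\epsilon\le2a-3$, so that $L+D\le4n^{2a-2-\epsilon}$.

Given $(\zeta,z)$, the statistic $f$ is a polynomial of degree at most $D$ in $Y$. Apply Lemma 5(vi) conditionally, and then the Cauchy–Schwarz inequality. This gives

$$|E_1f-E_0f|^2\le\operatorname{Var}_0f\ \sum_{i=1}^D\frac{E\langle X,X'\rangle^i}{i!}.$$

The odd moments vanish. For $2j\le D$ we have

$$E\langle U,U'\rangle^{2j}=(2j-1)!!\,E|U|^{2j}\le(2j)!\,(L+D)^j.$$

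By Lemma 5(v), the sum is therefore at most

$$E\sum_{1\le j\le D/2}\Big(\frac{(L+D)\,(E(O\mid\zeta)+D)^2}{J^2}\Big)^j .$$

For $|\zeta|\le\sqrt n$, (3.7) shows that the quantity in parentheses is at most $n^{-\epsilon+o(1)}$. For other $\zeta$ we use $E(O\mid\zeta)\le J$, which bounds the sum by $e^{CD\log n}=e^{o(n)}$. These values of $\zeta$ have probability at most $2e^{-n/2}$. The expectation therefore tends to zero. ∎

## 4 Discussion

Table 1 summarizes the role of the dimension.

| Dimension $p=n^{a+o(1)}$ | Independent variables | Unknown correlation |
|---|---|---|
| $1<a<3/2$ | possible | possible |
| $3/2<a<2$ | possible | possible if and only if $\ell/N\to\infty$ |
| $a>2$ | impossible | impossible |

*Table 1: Existence of a consistent forecast under (2.1) and (2.2). The table assumes $N=o(n\log n)$ for a single size, or $N=o(n\log^2n)$ for the averaged curve.*

The error bound of Bak et al. (2012) uses only the size of the selected effects and an eigenvalue bound. For $a<2$, within the two horizons, the selected signal $S$ can be estimated from the pilot alone. What is lost for $a>3/2$ is the variance of the discriminant score. In Section 3.4 the two limits of $W_N$ are also the limiting Bayes risks, so this loss is not a defect of the independence rule.

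Kong and Valiant (2018) note that of order $p$ unlabelled observations remove the difficulty caused by an unknown covariance. Selection makes far fewer sufficient. The future classifier uses only of order $N/\log p$ variables, and a reference sample with $\ell/N\to\infty$ determines all covariance blocks of that order. It is not necessary to know which block will be used.

Some questions remain open. We have not treated $a=3/2$ or $a=2$, nor the limiting risk when $N$ is of the same order as one of the horizons. Theorem 3(ii) is a statement about polynomials. It suggests that fast methods need about $p^2/n^2$ reference observations, but it does not prove this for all algorithms. Finally, the proofs use normality, and (2.1) excludes strong latent factors.

## Appendix

**Lemma 5.**

*(i) For $0<x<1$ we have $P(|\chi^2(f)/f-1|>x)\le2e^{-fx^2/8}$.*

*(ii) If $X$ is normal with covariance $\Gamma$ and $f$ is locally Lipschitz, then $\operatorname{Var}f(X)\le\|\Gamma\|\,E|\nabla f(X)|^2$.*

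*(iii) Let $\hat\Sigma$ be the second moment matrix of $L$ independent $N_p(0,\Sigma)$ vectors, and suppose $J_0\log p=o(L)$. Then the largest operator norm of a principal submatrix of $\hat\Sigma-\Sigma$ of order at most $J_0$ is $\|\Sigma\|\,o_P(1)$.*

*(iv) Let $Q_0,Q_1$ be distributions with first absolute moments at most $C$, whose characteristic functions agree on $[-\Omega,\Omega]$. For $\sigma\ge1$, the total variation distance between $Q_0*N(0,\sigma^2)$ and $Q_1*N(0,\sigma^2)$ is at most $C'\sqrt\sigma\,e^{-\Omega^2\sigma^2/4}$, where $C'$ depends only on $C$.*

*(v) If $O$ is binomial and $j\ge1$, then $P(O=j)\le(e\,EO/j)^j$ and $EO^j\le(EO+j)^j$.*

*(vi) Let $P_0$ be the law of a standard normal vector $Y$, and $P_1$ the law of $Y+X$, with $X$ independent of $Y$. Let primes denote independent copies. If $\Lambda$ is the density with respect to $P_0$ of $P_1$ restricted to an event $\mathcal E$ independent of $Y$, then*

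$$E_0\Lambda^2=E\big[e^{\langle X,X'\rangle};\mathcal E\cap\mathcal E'\big].$$

*If $X$ has all moments, every polynomial $f$ of degree at most $D$ satisfies*

$$|E_1f-E_0f|^2\le\operatorname{Var}_0f\sum_{i=1}^D\frac{E\langle X,X'\rangle^i}{i!}.$$

*Proof.* Part (i) follows from Lemma 1 of Laurent and Massart (2000). Part (ii) is the Gaussian Poincaré inequality.

*Proof of (iii).* For one block, Theorem II.13 of Davidson and Szarek (2001) bounds the norm by $\|\Sigma\|(2y+y^2)$, where $y=\sqrt{J_0/L}+t$, outside an event of probability $2e^{-Lt^2/2}$. Take $t^2=4J_0\log p/L$ and sum over the at most $p^{J_0}$ blocks of order $J_0$.

*Proof of (iv).* Let $f$ be the difference of the two densities. Its Fourier transform $\hat f$ vanishes on $[-\Omega,\Omega]$. Elsewhere

$$|\hat f(\omega)|+|\hat f'(\omega)|\le C(1+\sigma^2|\omega|)e^{-\sigma^2\omega^2/2}\le C\sigma e^{-\Omega^2\sigma^2/4}e^{-\sigma^2\omega^2/8}.$$

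The Cauchy–Schwarz inequality and Plancherel's identity give $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$, and the bound follows.

*Proof of (v).* The first bound follows from $\binom pj\le(ep/j)^j$. For the second, size-biasing gives $EO^j\le EO\cdot E(O+1)^{j-1}$. Now use Minkowski's inequality and induction on $j$.

*Proof of (vi).* We have $\Lambda(y)=E[e^{\langle X,y\rangle-|X|^2/2};\mathcal E]$. Squaring and integrating gives the first claim. The orthonormal Hermite polynomials satisfy $E_1h_\alpha=EX^\alpha/\sqrt{\alpha!}$, and

$$\sum_{|\alpha|=i}\frac{(EX^\alpha)^2}{\alpha!}=\frac{E\langle X,X'\rangle^i}{i!}.$$

Expand $f$ in this basis and apply the Cauchy–Schwarz inequality. This is the low-degree calculation described by Kunisky et al. (2019). ∎
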